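# Strong Solutions of Finite-Dimensional Vector Variational Inequalities with Nonconvex Values: The Exact Number of Criteria, with Applications to Gap Functions

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the strong vector variational inequality (SVVI) on a compact convex set $K\subset\mathbb R^d$ with nonempty interior. Its $n$ criteria are upper semicontinuous mappings whose values are compact but need not be convex. We ask how many criteria guarantee a solution. A theorem of Bárány and Karasev implies that $d+1$ do. We prove that $d$ Hausdorff continuous criteria suffice and that $d-1$ do not. For generic continuous criteria, every strong solution lies in a face of $K$ of dimension at most $n$. We then determine exactly which combinations of continuity and cohomological connectivity of the values guarantee solvability. As applications, we obtain a sharp bound for the infimum of the gap function of SVVI and, for at least $d+1$ strongly monotone criteria, an estimate of the distance to the solution set.

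**Keywords** Vector variational inequalities · Nonconvex-valued mappings · Scalarization · Geometric joins · Gap functions · Error bounds

## 1 Introduction

Vector variational inequalities go back to Giannessi [1]. When the operator is set-valued, one distinguishes strong solutions, certified by a single element of the value, from weak solutions, for which the element may depend on the test point. Existence results, scalarizations and gap functions for these problems can be found in [2–5].

Throughout the paper, $K$ is a nonempty closed convex subset of the Euclidean space $\mathbb R^d$, $d\ge1$, with normal cone $N_K$ and nearest point projection $P_K$. We write $B(a,r)$ and $\bar B(a,r)$ for open and closed balls. Let $\mathcal K$ be the space of nonempty compact subsets of $\mathbb R^d$ with the Hausdorff distance $d_H$. *Continuity* of a mapping into $\mathcal K$ refers to $d_H$, and *usc* stands for upper semicontinuous. Given mappings $T_1,\dots,T_n:K\to\mathcal K$, called *criteria*, put

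$$T(x)=\prod_{j=1}^nT_j(x),\qquad G_0(x)=\bigcup_{j=1}^nT_j(x),$$

and let $\langle t,u\rangle=(\langle t_1,u\rangle,\dots,\langle t_n,u\rangle)$ for $t\in T(x)$. The two problems are the following.

**Strong Vector Variational Inequality (SVVI):** Find $x\in K$ such that
$$\exists t\in T(x):\quad \langle t,y-x\rangle\notin-\operatorname{int}\mathbb R^n_+,\quad\forall y\in K.$$

**Weak Vector Variational Inequality (WVVI):** Find $x\in K$ such that
$$\forall y\in K,\ \exists t\in T(x):\quad \langle t,y-x\rangle\notin-\operatorname{int}\mathbb R^n_+.$$

The solution set of SVVI is denoted by $S_{\rm SVVI}$.

Konnov [4] showed that the two problems are equivalent when the sets $T_j(x)$ are convex. Under the same assumption, Li and Mastroeni [5] compared their gap functions and derived error bounds. They also considered the scalar problem for the nonconvex-valued mapping $G_0$. Replacing each $T_j(x)$ by its convex hull does not change WVVI, but it does change SVVI. For $n=1$, the classical existence results require convex, contractible or acyclic values [6, 7]. Continuity is no substitute, as the planar examples of Strother [8] and O'Neill [9] show.

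For $n>1$, however, a strong solution is certified by a convex combination of one vector from each $T_j(x)$, so the criteria supply some convexity of their own. This suggests the following question: *how many criteria make convexity of the values unnecessary?*

The closest earlier result comes from discrete geometry. In connection with the colorful Carathéodory theorem [10], Bárány and Karasev [11, Theorem 5.4] proved the following. If $F_1,\dots,F_{d+1}$ are set-valued self-mappings of a $d$-dimensional ball, with nonempty values and closed graphs, then some $x$ is a convex combination of points $y_j\in F_j(x)$. Applied to $F_j(z)=P_Kz-T_j(P_Kz)$, this shows that $d+1$ usc criteria suffice when $K$ is compact. On the negative side, direct sums of the planar examples give unsolvable continuous problems only for $n\le d/2$.

The aim of this paper is to close this gap. Let $K$ be compact with nonempty interior. We show that the exact number of continuous criteria is $d$. The lower bound comes from a general position result, which also confines the strong solutions of generic continuous problems to the $n$-skeleton of $K$. More generally, suppose that the reduced cohomology of the values of $T_j$ vanishes in degrees at most $w_j-2$. Then solvability is guaranteed if and only if
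$$w_1+\dots+w_n\ge d+1\qquad\text{or}\qquad\text{at least $d$ criteria are assumed continuous.}$$
The sufficiency of the first alternative is proved by the method of [11]. To our knowledge, the second alternative, the necessity statement and the skeleton theorem are new. Section 2 contains the tools, Sect. 3 the main results, and Sect. 4 the applications to the gap functions of [5].

## 2 Scalarization and Selections for SVVI

We begin with the notation and the auxiliary results. Let $\Delta_k=\{\lambda\in\mathbb R^k_+:\sum_i\lambda_i=1\}$, and let $\tilde H^i$ denote reduced Čech cohomology with rational coefficients.

**Definition 2.1** For an integer $w\ge1$, let $\mathcal K_w$ be the family of all $A\in\mathcal K$ such that $\tilde H^i(A)=0$ for $0\le i\le w-2$.

Thus $\mathcal K_1=\mathcal K$, and $\mathcal K_2$ consists of the connected members of $\mathcal K$. A sphere of dimension $w-1$ belongs to $\mathcal K_w$. Contractible compact sets belong to every $\mathcal K_w$.

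**Definition 2.2** The *geometric join* of the criteria at $x$ is
$$J_T(x)=\Big\{\sum_{j=1}^n\lambda_jt_j:\ t\in T(x),\ \lambda\in\Delta_n\Big\}.$$
For $A\in\mathcal K$, let $\operatorname{co}_kA$ be the set of convex combinations of at most $k$ points of $A$, with $\operatorname{co}_0A=\emptyset$.

We have $J_T(x)\subseteq\operatorname{co}_nG_0(x)$. For convex values, $J_T(x)$ is the set $T_0(x)=\operatorname{conv}G_0(x)$ used in [4, 5]. In general it is smaller.

**Lemma 2.1** *A point $x\in K$ solves SVVI if and only if $J_T(x)\cap(-N_K(x))\ne\emptyset$.*

*Proof* Fix $t\in T(x)$. By separation, the convex set $\{\langle t,y-x\rangle:y\in K\}$ misses $-\operatorname{int}\mathbb R^n_+$ if and only if some $\lambda\in\Delta_n$ satisfies $\langle\sum_j\lambda_jt_j,y-x\rangle\ge0$ for all $y\in K$. $\square$

We use two standard facts. The first is the Künneth formula for joins, which passes from polyhedra to compact metric spaces by the continuity of Čech cohomology. The second is the Vietoris–Begle theorem [12, Theorem 6.9.15].

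**Lemma 2.2** *For nonempty compact metric spaces, the following statements hold:*

(i) *The topological join satisfies $\tilde H^{k+1}(A*A')\cong\bigoplus_{i+l=k}\tilde H^i(A)\otimes\tilde H^l(A')$.*

(ii) *If all fibers of a continuous surjection $\pi$ have $\tilde H^i=0$ for $i<d$, then $\pi$ induces isomorphisms on $\tilde H^i$ for $i<d$.*

The following observation will be used repeatedly. The union of a continuous family of compact sets, over a compact index set that varies continuously, again varies continuously. The union is finite if the sets and the index set are finite. It is connected if they are all connected.

**Lemma 2.3** *Let $F$ be a continuous mapping from the 1-skeleton of a finite simplicial complex into $\mathcal K$, with finite (respectively, connected) values. Then $F$ extends continuously to the whole complex, with finite (respectively, connected) values. The extension can be chosen so that every value on a simplex $\sigma$ of positive dimension is a union of values taken on the edges of $\sigma$.*

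*Proof* For $k\ge2$, we first construct a continuous mapping $r$ from the closed unit ball of $\mathbb R^k$ to the nonempty finite (respectively, compact connected) subsets of $S^{k-1}$, such that $r(v)=\{v\}$ for $v\in S^{k-1}$.

In the connected case, for $v\in S^{k-1}$ and $s\in[0,1]$, let $r(sv)$ be the closed cap with center $v$ and angular radius $\pi(1-s)$.

In the finite case, let $\mathcal F$ be the space of nonempty finite subsets of $S^{k-1}$, and fix a singleton $A\in\mathcal F$. It suffices to show that the group $\Pi=\pi_{k-1}(\mathcal F,A)$ is trivial. The mapping $A'\mapsto A\cup A'$ induces an endomorphism $u$ of $\Pi$ with $u\circ u=u$. The union mapping $\mathcal F\times\mathcal F\to\mathcal F$ induces the homomorphism $(g,g')\mapsto u(g)u(g')$. Since $A'\cup A'=A'$, we have $g=u(g)^2$ for all $g\in\Pi$. Applying $u$ gives $u(g)=u(g)^2$. Hence $u(g)=1$, and so $g=1$.

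Now extend $F$ over the skeleta in turn. Identify a $k$-simplex with the unit ball and put $F(z)=\bigcup_{v\in r(z)}F(v)$. $\square$

**Remark 2.1** The finite-valued mapping $r$ and its use for extension and approximation are due to Curtis and Nguyen To Nhu [13]. The group argument is that of Beilinson and Drinfeld [14, Sect. 3.4.1].

**Lemma 2.4** *Let $Z$ be a nonempty compact convex subset of a Euclidean space. Let $W\subseteq Z\times\mathbb R^d$ be relatively open, with all sections $W_z=\{s:(z,s)\in W\}$ nonempty.*

(i) *There is a usc finite-valued $A:Z\to\mathcal K$ with $A(z)\subseteq W_z$ for all $z$.*

(ii) *If all $W_z$ are connected, there is a continuous finite-valued $F:Z\to\mathcal K$ with $F(z)\subseteq W_z$ for all $z$. There is also such a continuous mapping with connected values instead of finite ones.*

*Proof* By composing with $P_Z$, we may assume that $Z$ is a cube of positive dimension.

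(i) By compactness, there are finitely many closed sets $Z_i$ covering $Z$, and points $a_i$, such that $a_i\in W_z$ for $z\in Z_i$. Put $A(z)=\{a_i:z\in Z_i\}$. Then $A(z')\subseteq A(z)$ for all $z'$ near $z$.

(ii) The open connected set $W_z$ contains a compact path-connected set $\Lambda_z\supseteq A(z)$. There is an open neighborhood $U_z$ of $z$ such that
$$A(z')\subseteq\Lambda_z\subseteq W_{z'},\quad\forall z'\in U_z.$$
Triangulate $Z$ so finely that, for every edge $e$, all simplices containing $e$ lie in one set $U_{z(e)}$. At each vertex $v$, choose a point of $A(v)$. Along each edge $e$, join the two chosen points by a path in $\Lambda_{z(e)}$.

This defines a singleton-valued mapping on the 1-skeleton. Extend it by either version of Lemma 2.3. For $z$ in a maximal simplex $\sigma$, we obtain $F(z)\subseteq\bigcup_{e\subseteq\sigma}\Lambda_{z(e)}\subseteq W_z$. $\square$

**Lemma 2.5** *If $K$ is compact, every continuous $E:K\to\mathcal K$ is a uniform limit of continuous finite-valued mappings.*

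*Proof* We may again assume that $K$ is a cube. Given $\epsilon>0$, triangulate $K$ so that $E$ oscillates by at most $\epsilon$ on each simplex. At each vertex $v$, choose a finite set $A_v$ with $d_H(A_v,E(v))\le\epsilon$. On an edge $[v,v']$ we have $d_H(A_v,A_{v'})\le3\epsilon$, and we put
$$F((1-s)v+sv')=\{(1-s)a+sa':\ a\in A_v,\ a'\in A_{v'},\ \|a-a'\|\le3\epsilon\}.$$
These sets join $A_v$ to $A_{v'}$. They are within $5\epsilon$ of $E(z)$ for every $z$ in a simplex containing the edge. Unions preserve this bound, so Lemma 2.3 gives the approximation. $\square$

## 3 Characterization of the Solvability of SVVI

In this section, $K$ is compact. We first prove the existence results, then the general position results, and finally combine them.

**Theorem 3.1** *Let $T_1,\dots,T_n:K\to\mathcal K$ be usc. Then SVVI has a solution in each of the following cases:*

(i) *At least $d$ of the criteria are continuous.*

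(ii) *Each $T_j$ takes values in $\mathcal K_{w_j}$, where $w_1+\dots+w_n\ge d+1$.*

*Proof* (i) A solution for a subfamily of criteria is a solution for the whole family. So let $n=d$ and let all $T_j$ be continuous. By composing with $P_K$, extend them to a box $Q\times[a,b]\supseteq K$, where $Q\subset\mathbb R^{d-1}$ is a cube (a point if $d=1$). Given $\epsilon>0$, choose $\delta>0$ such that $d_H(T_j(x),T_j(x'))\le\epsilon$ for all $j$ whenever $\|x-x'\|\le\delta$.

Take a triangulation of $Q$ of mesh at most $\delta$ and pass to its barycentric subdivision. If the vertex $v$ is the barycenter of an $i$-dimensional simplex, give it the label $j(v)=i+1$. Every maximal simplex of the subdivision carries each label $1,\dots,d$ exactly once.

Let $a=s_0<\dots<s_N=b$ have steps at most $\delta$. For each vertex $v$, continuity allows us to choose successively
$$g_v(s_i)\in T_{j(v)}(v,s_i),\qquad\|g_v(s_{i+1})-g_v(s_i)\|\le\epsilon.$$
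Extend $g_v$ to $[a,b]$ by linear interpolation. With $\beta_v$ denoting the barycentric coordinates on $Q$, define the continuous mapping
$$f_\epsilon(z,s)=\sum_v\beta_v(z)g_v(s).$$
If $z$ lies in a simplex with vertex $v$, then $\operatorname{dist}(g_v(s),T_{j(v)}(z,s))\le3\epsilon$. The labels of a simplex are distinct, and therefore
$$\operatorname{dist}(f_\epsilon(x),J_T(x))\le3\epsilon,\quad\forall x\in K.$$
Brouwer's theorem, applied to $x\mapsto P_K(x-f_\epsilon(x))$, gives $x_\epsilon\in K$ with $f_\epsilon(x_\epsilon)\in-N_K(x_\epsilon)$. The graph of $J_T$ is compact and that of $N_K$ is closed. By Lemma 2.1, every cluster point of $x_\epsilon$ as $\epsilon\to0$ solves SVVI.

(ii) For $x\in K$, the set
$$\tilde J(x)=\{(\lambda_j,\lambda_jt_j)_{j=1}^n:\ \lambda\in\Delta_n,\ t\in T(x)\}$$
is the topological join of $T_1(x),\dots,T_n(x)$. By Lemma 2.2(i), its reduced cohomology vanishes in degrees at most $\sum_jw_j-2$, and hence in degrees less than $d$. For $\xi\in\tilde J(x)$, write $f(\xi)=\sum_j\lambda_jt_j$.

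Let $Z$ be a closed ball centered at $0$ whose interior contains all the sets $x-J_T(x)$, $x\in K$. The set
$$\Gamma=\{(z,\xi):z\in Z,\ \xi\in\tilde J(P_Kz)\}$$
is compact. Let $\pi:\Gamma\to Z$ be the projection and $\Gamma_0=\pi^{-1}(\partial Z)$. By Lemma 2.2(ii), $\tilde H^{d-1}(\Gamma)=0$, and $\pi:\Gamma_0\to\partial Z$ induces an isomorphism on $\tilde H^{d-1}$.

Suppose that $\Theta(z,\xi)=z-P_Kz+f(\xi)$ has no zero on $\Gamma$. On $\Gamma_0$, it is linearly homotopic to $\pi$ in $\mathbb R^d\setminus\{0\}$. It therefore induces a nonzero homomorphism $\tilde H^{d-1}(\mathbb R^d\setminus\{0\})\to\tilde H^{d-1}(\Gamma_0)$. This homomorphism factors through $\tilde H^{d-1}(\Gamma)=0$, a contradiction.

At a zero of $\Theta$ we have $-f(\xi)=z-P_Kz\in N_K(P_Kz)$, so $P_Kz$ solves SVVI. $\square$

**Remark 3.1** The proof of (ii) is the fiberwise join argument of [11], with the connectivity of the values taken into account. The labeling in (i) is familiar from Su [15]. Labeling a triangulation of the whole box would use $d+1$ criteria. We save one by following each criterion along entire line segments.

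We turn to the opposite direction. Let $\mathcal T_n$ be the space of $n$-tuples of continuous mappings $K\to\mathcal K$, with the complete metric
$$D(T,T')=\max_j\max_{x\in K}d_H(T_j(x),T'_j(x)).$$

**Lemma 3.1** *Let $k\ge0$, and let $L:K\to2^{\mathbb R^d}$ have closed graph. Suppose that each $L(x)$ is either empty or a convex cone of dimension at most $d-k-1$. Then, for every $n\ge 1$, the set*
$$\mathcal O_k=\{T\in\mathcal T_n:\ L(x)\cap\operatorname{co}_kG_0(x)=\emptyset\ \text{ for all }x\in K\}$$
*is open, and its finite-valued members are dense in $\mathcal T_n$.*

*Proof* For $T\in\mathcal O_k$, the compact graph of $\operatorname{co}_kG_0$ is at positive distance from the closed graph of $L$. Since $\operatorname{co}_k$ does not increase Hausdorff distances, $\mathcal O_k$ is open.

We prove density by induction on $k$. The case $k=0$ is Lemma 2.5. For $k\ge1$, it suffices to approximate a finite-valued $T^0\in\mathcal O_{k-1}$. Choose $\delta>0$ such that every $T$ with $D(T,T^0)<\delta$ satisfies
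$$\|b-l\|\ge\delta,\quad\forall x\in K,\ b\in\operatorname{co}_{k-1}G_0(x),\ l\in L(x).\tag{1}$$
Let $\mathcal N$ be the set of finite-valued $T\in\mathcal T_n$ with $D(T,T^0)<\delta$. The values of all their components lie in one closed ball $Z$.

*Step 1: localization.* For $T\in\mathcal N$, call $(a_1,\dots,a_k)\in G_0(x)^k$ *bad* if $\sum_i\mu_ia_i\in L(x)$ for some $\mu\in\Delta_k$. In that case,
$$\mu_i>0\ \text{ for all }i,\qquad\|a_i-a_{i'}\|\ge\delta\ \text{ for }i\ne i'.\tag{2}$$
The first assertion follows directly from (1). For the second, replacing $a_{i'}$ by $a_i$ moves the combination by at most $\|a_i-a_{i'}\|$ to a point of $\operatorname{co}_{k-1}G_0(x)$.

Put $\rho=\delta/6$ and cover $Z$ by finitely many balls $U=\bar B(u,\rho)$. Let $\mathcal N_U$ consist of those $T\in\mathcal N$ that have no bad tuple with $a_1\in U$, at any $x\in K$. Limits of bad tuples are bad, so by compactness $\mathcal N_U$ is open in $\mathcal N$. Moreover, $\bigcap_U\mathcal N_U\subseteq\mathcal O_k$. A finite intersection of open dense sets is dense, so it remains to show that each $\mathcal N_U$ is dense in $\mathcal N$.

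*Step 2: the set to be avoided.* Fix $U=\bar B(u,\rho)$ and $T\in\mathcal N$. Let $0<\eta<\rho$ satisfy $D(T,T^0)+\eta<\delta$. Put $O(x)=L(x)$ if $k=1$, and otherwise
$$O(x)=\{l-\tau b:\ l\in L(x),\ \tau\ge0,\ b\in\operatorname{co}_{k-1}G_0(x)\}.$$
By (1), $\|l-\tau b\|\ge\tau\delta$. Thus $\tau$, $b$ and $l$ remain bounded along any convergent sequence in the graph of $O$, and this graph is closed.

Since $G_0(x)$ is finite, $O(x)$ lies in finitely many subspaces of dimension at most $(d-k-1)+(k-1)=d-2$. Removing such subspaces from an open ball leaves a connected dense subset of the ball. Hence $B(a,\eta)\setminus O(x)$ is nonempty and connected. Lemma 2.4(ii) provides a continuous finite-valued mapping $\Psi$ on $K\times Z$ with
$$\Psi(x,a)\subseteq B(a,\eta)\setminus O(x).$$

*Step 3: the perturbation.* Let $\chi:\mathbb R^d\to[0,1]$ be continuous, equal to $1$ on $\bar B(u,2\rho)$ and to $0$ outside $B(u,3\rho)$. Define
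$$T'_j(x)=\{a+\chi(a)(s-a):\ a\in T_j(x),\ s\in\Psi(x,a)\}.$$
These mappings are continuous and finite-valued, and $D(T',T)\le\eta$. So $T'\in\mathcal N$.

Suppose that $(a'_1,\dots,a'_k)$ is bad for $T'$ at $x$, with weights $\mu$ and with $a'_1\in U$. Let $a_i\in G_0(x)$ be a point from which $a'_i$ was obtained. Since $\|a_1-u\|\le2\rho$, we have $a'_1\in\Psi(x,a_1)$, and so $a'_1\notin O(x)$.

For $i\ge2$, (2) gives $\|a'_i-u\|\ge5\rho$. Hence $\chi(a_i)=0$ and $a'_i=a_i$. Consequently,
$$\mu_1a'_1\in L(x)-\sum_{i\ge2}\mu_ia_i.$$
As $\mu_1>0$, this implies $a'_1\in O(x)$, a contradiction. Thus $T'\in\mathcal N_U$. Since $\eta$ can be arbitrarily small, $\mathcal N_U$ is dense in $\mathcal N$. $\square$

The *$n$-skeleton* $\operatorname{skel}_nK$ is the union of the faces of $K$ of dimension at most $n$. Equivalently, it consists of the points of $K$ that are not centers of $(n+1)$-dimensional balls contained in $K$.

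**Theorem 3.2** *For every compact convex $K\subset\mathbb R^d$ and every $n\ge 1$, there is a dense $G_\delta$ subset of $\mathcal T_n$ on which*
$$S_{\rm SVVI}\subseteq\operatorname{skel}_nK.$$

*Proof* We may assume $n<d$. Let $K_i$ be the set of centers of closed $(n+1)$-dimensional balls of radius $1/i$ contained in $K$. This set is closed. For $x\in K_i$, the cone $N_K(x)$ is orthogonal to such a ball, so its dimension is at most $d-n-1$.

Apply Lemma 3.1 with $k=n$, taking $L(x)=-N_K(x)$ on $K_i$ and $L(x)=\emptyset$ elsewhere. By Lemma 2.1, an open dense set of problems has no solution in $K_i$. Since $\bigcup_iK_i=K\setminus\operatorname{skel}_nK$, Baire's theorem gives the assertion. $\square$

**Remark 3.2** The dimension $n$ cannot be lowered. Let $n\le d$, $K=[-1,1]^n\times[0,1]^{d-n}$, and $T_j(x)=\{(x_1,\dots,x_n,1,\dots,1)\}$ for all $j$. Let $T'\in\mathcal T_n$ satisfy $D(T',T)<1/2$. Apply Theorem 3.1(i) in $\mathbb R^n$ to the face $[-1,1]^n\times\{0\}$, with the values of $T'_j$ projected to $\mathbb R^n$. We obtain a point $x$ of this face and $f\in J_{T'}(x)$ with $\langle f,y-x\rangle\ge0$ for all $y$ in the face. The last $d-n$ coordinates of $f$ are positive, so the inequality holds on $K$. Taking $y=0$ gives $\|x\|\le1/2$. Thus every such $T'$ has a solution outside $\operatorname{skel}_{n-1}K$.

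**Corollary 3.1** *Let $n\le d-1$, and let $T\in\mathcal T_n$ satisfy $S_{\rm SVVI}\subseteq\operatorname{int}K$. Then $T$ is a uniform limit of continuous finite-valued tuples for which SVVI has no solution. If $T_1=\dots=T_n$, these tuples can be chosen with equal components.*

*Proof* By compactness, all tuples near $T$ have no solution on $\partial K$. Lemma 3.1, with $k=n$ and $L(x)=\{0\}$, removes the interior solutions. For equal components, apply that lemma with the same $k$ to the single mapping $T_1\in\mathcal T_1$. $\square$

This applies even to the strongly monotone problem $T_j(x)=\{x-a\}$ with $a\in\operatorname{int}K$.

We can now show that the two conditions of Theorem 3.1 are the only ones of their kind.

**Theorem 3.3** *Let $K\subset\mathbb R^d$ be compact and convex with nonempty interior. Fix positive integers $w_1,\dots,w_n$ and a set $I\subseteq\{1,\dots,n\}$. The following statements are equivalent:*

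(i) *SVVI has a solution whenever each $T_j:K\to\mathcal K_{w_j}$ is usc and $T_j$ is continuous for $j\in I$.*

(ii) *$w_1+\dots+w_n\ge d+1$ or $|I|\ge d$.*

*Proof* By Theorem 3.1, (ii) implies (i). Suppose that (ii) fails. The classes $\mathcal K_w$ decrease with $w$, so we may increase $w_n$ until $\sum_jw_j=d$. After a translation, $\bar B(0,r)\subseteq K$ for some $r>0$.

It suffices to construct criteria of the required kind on all of $\mathbb R^d$ such that, for some $\gamma>0$,
$$\|f\|\ge\gamma,\qquad\langle f,x\rangle\ge-3,\qquad\forall x\in\mathbb R^d,\ f\in J_T(x).\tag{3}$$
Indeed, let $0<\theta<r\gamma/3$, $x\in K$ and $f\in J_T(x/\theta)$. The point $y=-rf/\|f\|$ of $K$ satisfies
$$\langle f,y-x\rangle\le-r\gamma+3\theta<0.$$
So SVVI has no solution for the criteria $x\mapsto T_j(x/\theta)$.

*A common construction.* Let $m\ge0$, and let $V\subseteq\mathbb R^d$ be a subspace with $\dim V\ge m+1$. Put $Z=V\cap\bar B(0,2)$ and $P=P_Z$. If $m\ge1$, Lemma 3.1, applied in $V$, gives a continuous finite-valued mapping $E$ on $Z$ with
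$$E(z)\subseteq V\cap B(z,1),\qquad0\notin\operatorname{co}_mE(z).$$
Let $O(z)=\{-\tau b:\tau\ge0,\ b\in\operatorname{co}_mE(z)\}$. If $m=0$, no $E$ is needed and we put $O(z)=\{0\}$.

As in Step 2 above, $O$ has closed graph, and $O(z)$ lies in finitely many subspaces of dimension at most $m$. Hence the sets
$$W_z=(V\cap B(z,1))\setminus O(z)$$
are the nonempty sections of an open subset of $Z\times V$. They are connected if $\dim V\ge m+2$. By construction,
$$0\notin\operatorname{conv}\{a_1,\dots,a_m,c\},\quad\forall a_1,\dots,a_m\in E(z),\ c\in V\setminus O(z).\tag{4}$$

Let $x^V$ be the orthogonal projection of $x$ onto $V$, and let $a\in V\cap B(Px,1)$. If $\|x^V\|\ge2$, then $\langle a,x\rangle\ge\|x^V\|$. Otherwise $\langle a,x\rangle\ge\|x^V\|^2-\|x^V\|$. In both cases,
$$\langle a,x\rangle\ge-1,\qquad\text{and}\qquad\langle a/\|a\|,x\rangle\ge-2\ \text{ if }a\ne0.\tag{5}$$

*Case 1: all $w_j=1$.* Then $n=d$, and we may assume $n\notin I$. Take $m=d-1$ and $V=\mathbb R^d$. Lemma 2.4(i) gives a usc mapping $A$ with $A(z)\subseteq W_z$. Put $T_j=E\circ P$ for $j<n$ and $T_n=A\circ P$.

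The union of all $J_T(x)$ is compact, because $J_T(x)$ depends only on $Px\in Z$. By (4), it does not contain $0$. Together with (5), this proves (3).

*Case 2: some $w_j\ge2$.* Here all criteria will be continuous. Reorder them so that $w_j=1$ exactly for $j\le m$, where $0\le m<n$. Choose an orthogonal decomposition
$$\mathbb R^d=V\oplus V_{m+1}\oplus\dots\oplus V_n,$$
with $\dim V=m+2$, $\dim V_{m+1}=w_{m+1}-2$, and $\dim V_j=w_j$ for $j>m+1$. Write $x^j$ for the component of $x$ in $V_j$.

Lemma 2.4(ii) gives a continuous mapping with compact connected values contained in $W_z$. Normalize its vectors to length one, and denote the resulting mapping by $C$. It is continuous, has connected values, and satisfies $C(z)\cap O(z)=\emptyset$. Define
$$\begin{aligned}
T_j(x)&=E(Px),&&j\le m,\\
T_{m+1}(x)&=\big\{\sqrt{1-\|v\|^2}\,c+v:\ c\in C(Px),\ v\in V_{m+1},\ \|v\|\le1,\ \langle v,x\rangle\ge-1\big\},\\
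T_j(x)&=\{v\in V_j:\ \|v\|=1,\ \langle v,x\rangle\ge-1\},&&j>m+1.
\end{aligned}$$

Let $j>m+1$. If $\|x^j\|\le1$, then $T_j(x)$ is the unit sphere of $V_j$. Otherwise it is the cap with center $x^j/\|x^j\|$ and angular radius $\arccos(-1/\|x^j\|)$. So $T_j(x)\in\mathcal K_{w_j}$, and $T_j$ is continuous because $\dim V_j\ge2$.

Consider $T_{m+1}$. If $v$ is admissible at $x$, then $v/(1+\|x-x'\|)$ is admissible at $x'$. Hence $T_{m+1}$ is continuous. Its values are of two kinds:

- If $\|x^{m+1}\|\le1$, the value is the $(w_{m+1}-2)$-fold suspension of the connected set $C(Px)$. It belongs to $\mathcal K_{w_{m+1}}$ by Lemma 2.2(i).
- If $\|x^{m+1}\|>1$, put $e=x^{m+1}/\|x^{m+1}\|$. The value is a subset of the unit sphere that contains $e$ and omits $-e$. It contains the shortest arc from each of its points to $e$. Indeed, along that arc the $V$-component remains a nonnegative multiple of the same $c$, and the inner product with $e$ increases. So the value is contractible.

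It remains to check (3). The second inequality follows from (5). For the first, enlarge the values by dropping the constraints $\langle v,x\rangle\ge-1$. The enlarged values depend only on $Px$, so the set of all resulting combinations $f=\sum_j\lambda_jt_j$ is compact.

Suppose that one such $f$ is zero. Its components in $V_j$, $j>m+1$, give $\lambda_j=0$ for these $j$. Its component in $V_{m+1}$ gives $\lambda_{m+1}v=0$, so that $\lambda_{m+1}t_{m+1}=\lambda_{m+1}c$. This contradicts (4). Hence (3) holds. $\square$

In particular, the least number of criteria that guarantees solvability on such a set $K$ is as follows.

| Values | usc criteria | Continuous criteria |
|---|---|---|
| Compact | $d+1$ | $d$ |
| Compact and connected | $\lceil(d+1)/2\rceil$ | $\lceil(d+1)/2\rceil$ |
| In $\mathcal K_w$, $w\ge2$ | $\lceil(d+1)/w\rceil$ | $\lceil(d+1)/w\rceil$ |

We also obtain the sharp form of the fixed point theorem of [11] for continuous mappings.

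**Corollary 3.2** *Let $K\subset\mathbb R^d$ be compact and convex.*

(i) *If $F_1,\dots,F_d:K\to\mathcal K$ are continuous and $F_j(x)\subseteq K$, then there are $x\in K$ and $y_j\in F_j(x)$ with $x\in\operatorname{conv}\{y_1,\dots,y_d\}$.*

(ii) *If $d\ge2$ and $\operatorname{int}K\ne\emptyset$, there is a continuous finite-valued $F:K\to\mathcal K$ such that $F(x)\subseteq K$ and $x\notin\operatorname{co}_{d-1}F(x)$ for all $x\in K$.*

*Proof* (i) Apply Theorem 3.1(i) and Lemma 2.1 to $T_j(x)=x-F_j(x)$. We obtain $x$ and $y=\sum_j\lambda_jy_j\in K$ with $\langle x-y,y-x\rangle\ge0$. So $x=y$.

(ii) Let $\bar B(a,r)\subseteq K$. By Lemma 3.1, there is a continuous finite-valued $E$ with $E(x)\subseteq B(x-a,r)$ and $0\notin\operatorname{co}_{d-1}E(x)$. Put $F(x)=x-E(x)$. $\square$

## 4 Applications to Gap Functions and Error Bounds for SVVI

We now consider two functions from [5]. The first is the gap function of SVVI, and the second is the gap function of the weak scalar problem for the criterion $T_j$:
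$$\varphi_T(x)=\inf_{t\in T(x)}\sup_{y\in K}\min_{1\le j\le n}\langle t_j,x-y\rangle,\qquad q_{T_j}(x)=\sup_{y\in K}\min_{a\in T_j(x)}\langle a,x-y\rangle.$$
In [5], $q_{T_j}$ is written as an infimum over all operators $K\to T_j(x)$, which gives the same value.

**Definition 4.1** A mapping $E:K\to\mathcal K$ is *strongly monotone with modulus $\alpha>0$* if $\langle a-a',x-x'\rangle\ge\alpha\|x-x'\|^2$ whenever $a\in E(x)$ and $a'\in E(x')$.

Let $e_1,\dots,e_d$ be the standard basis. Put $\operatorname{Sgn}(s)=\{s/|s|\}$ for $s\ne0$ and $\operatorname{Sgn}(0)=\{-1,1\}$. Our first result measures how far SVVI can be from solvable.

**Theorem 4.1** *Let $R,\rho>0$.*

(i) *Suppose that $K\subseteq\bar B(c,R)$, that the criteria are usc, and that each $T_j(x)$ lies in a closed ball of radius $\rho$. Then $\inf_K\varphi_T\le\rho R/\sqrt n$.*

(ii) *For every $n\le d$ and $\alpha>0$, equality holds on $K=\bar B(0,R)$ for the strongly monotone criteria $T_j(x)=\alpha x+\rho\operatorname{Sgn}(x_j)e_j$.*

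*Proof* (i) Apply Theorem 3.1(ii) to the single convex-valued mapping $\frac1n\sum_j\operatorname{conv}T_j$. This gives $x\in K$ and $b_j\in\operatorname{conv}T_j(x)$ with $\frac1n\sum_jb_j\in-N_K(x)$.

Choose independent random vectors $t_j\in T_j(x)$ with means $b_j$, and put $\zeta=\frac1n\sum_j(t_j-b_j)$. Then $\mathbb E\zeta=0$ and $\mathbb E\|\zeta\|^2\le\rho^2/n$. Bounding the minimum over $j$ by the average, we get
$$\varphi_T(x)\le\sup_{y\in K}\langle\zeta,x-y\rangle\le\langle\zeta,x-c\rangle+R\|\zeta\|.$$
Taking expectations proves (i).

(ii) Let $x\in K$ and $t_j=\alpha x+\rho s_je_j$, where $s_j\in\operatorname{Sgn}(x_j)$. Let $f=\sum_j\lambda_jt_j$ be the point of least norm in $\operatorname{conv}\{t_1,\dots,t_n\}$. Since $s_jx_j\ge0$, we have $\langle t_j,x\rangle\ge0$ and
$$\|f\|^2\ge\rho^2\sum_j\lambda_j^2\ge\rho^2/n.$$
Also $\langle t_j,f\rangle\ge\|f\|^2$. For $y=-Rf/\|f\|$, it follows that $\langle t_j,x-y\rangle\ge\rho R/\sqrt n$ for every $j$. $\square$

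**Remark 4.1** On a ball, the worst value of $\inf_K\varphi_T$ in this class is therefore $\rho R/\sqrt n$ for $n\le d$, and it drops to zero at $n=d+1$. The sampling argument in (i) is Maurey's; compare the dimension-free colorful Carathéodory theorem in [16].

Let $q_{(k)}(x)$ be the $k$th smallest of the numbers $q_{T_1}(x),\dots,q_{T_n}(x)$. For convex values and strongly monotone criteria, a small gap for one criterion already locates a solution [5, Theorem 4.1(iv)]. For nonconvex values, exactly $d$ small gaps are needed.

**Theorem 4.2** *Let $K\subseteq\mathbb R^d$ be closed and convex, and let $n\ge d+1$. Suppose that each $T_j:K\to\mathcal K$ is usc and strongly monotone with modulus $\alpha$. Then $S_{\rm SVVI}\ne\emptyset$ and*
$$\operatorname{dist}(x,S_{\rm SVVI})\le\sqrt{q_{(d)}(x)/\alpha},\quad\forall x\in K.\tag{6}$$
*For all $d\ge2$ and $n\ge d+1$, there is such a problem in which $q_{(d-1)}$ vanishes at a point at distance $1$ from $S_{\rm SVVI}$.*

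*Proof* Fix $x\in K$ and order the criteria so that $q_{T_j}(x)\le q_{(d)}(x)$ for $j\le d$. Let $M=\max_{a\in G_0(x)}\|a\|$, and choose any
$$R>\min\Big\{\sqrt{q_{(d)}(x)/\alpha},\ M/\alpha\Big\}.$$
Let $j\le d$, let $y\in K$ satisfy $\|y-x\|\ge R$, and let $a'\in T_j(y)$. Strong monotonicity gives
$$\langle a',y-x\rangle\ge\alpha\|y-x\|^2-\min_{a\in T_j(x)}\langle a,x-y\rangle>0,\tag{7}$$
because the minimum is bounded both by $q_{(d)}(x)$ and by $M\|y-x\|$.

Define the usc mapping
$$T'_{d+1}(y)=\begin{cases}T_{d+1}(y),&\|y-x\|<R,\\ T_{d+1}(y)\cup\{y-x\},&\|y-x\|=R,\\ \{y-x\},&\|y-x\|>R.\end{cases}$$
By Theorem 3.1(ii), SVVI for $T_1,\dots,T_d,T'_{d+1}$ on $K\cap\bar B(x,R+1)$ has a solution $z$, certified by some $t$.

If $\|z-x\|\ge R$ and $t_{d+1}=z-x$, then (7) shows that $\langle t_j,x-z\rangle<0$ for all $j\le d+1$. This is impossible. Hence $\|z-x\|\le R$ and $t_{d+1}\in T_{d+1}(z)$. The ball constraint is inactive at $z$, so $z\in S_{\rm SVVI}$. This proves that $S_{\rm SVVI}\ne\emptyset$, and letting $R$ decrease gives (6).

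For the last assertion, let $K=\mathbb R^d$ and
$$T_j(x)=x+\operatorname{Sgn}(x_j)e_j\quad(j<d),\qquad T_j(x)=\{x-e_d\}\quad(j\ge d).$$
Then $q_{T_j}(0)=0$ for $j<d$. Suppose that $\sum_j\lambda_jt_j=0$ with $t\in T(x)$ and $\lambda\in\Delta_n$. For $j<d$, the $j$th coordinate gives $|x_j|+\lambda_j=0$. The equation then reduces to $x=e_d$. By Lemma 2.1, $S_{\rm SVVI}=\{e_d\}$. $\square$

## References

1. Giannessi, F.: Theorems of alternative, quadratic programs and complementarity problems. In: Cottle, R.W., Giannessi, F., Lions, J.L. (eds.) Variational Inequalities and Complementarity Problems, pp. 151–186. Wiley, Chichester (1980)
2. Konnov, I.V., Yao, J.C.: On the generalized vector variational inequality problem. J. Math. Anal. Appl. **206**, 42–58 (1997)
3. Yang, X.Q., Yao, J.C.: Gap functions and existence of solutions to set-valued vector variational inequalities. J. Optim. Theory Appl. **115**, 407–417 (2002)
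4. Konnov, I.V.: A scalarization approach for vector variational inequalities with applications. J. Global Optim. **32**, 517–527 (2005)
5. Li, J., Mastroeni, G.: Vector variational inequalities involving set-valued mappings via scalarization with applications to error bounds for gap functions. J. Optim. Theory Appl. **145**, 355–372 (2010)
6. Eilenberg, S., Montgomery, D.: Fixed point theorems for multi-valued transformations. Amer. J. Math. **68**, 214–222 (1946)
7. Saigal, R.: Extension of the generalized complementarity problem. Math. Oper. Res. **1**, 260–266 (1976)
8. Strother, W.L.: On an open question concerning fixed points. Proc. Amer. Math. Soc. **4**, 988–993 (1953)
9. O'Neill, B.: Induced homology homomorphisms for set-valued maps. Pacific J. Math. **7**, 1179–1184 (1957)
10. Bárány, I.: A generalization of Carathéodory's theorem. Discrete Math. **40**, 141–152 (1982)
11. Bárány, I., Karasev, R.: Notes about the Carathéodory number. Discrete Comput. Geom. **48**, 783–792 (2012). Numbering as in arXiv:1112.5942
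12. Spanier, E.H.: Algebraic Topology. McGraw-Hill, New York (1966)
13. Curtis, D., Nguyen To Nhu: Hyperspaces of finite subsets which are homeomorphic to $\aleph_0$-dimensional linear metric spaces. Topology Appl. **19**, 251–260 (1985)
14. Beilinson, A., Drinfeld, V.: Chiral Algebras. American Mathematical Society, Providence (2004)
15. Su, F.E.: Rental harmony: Sperner's lemma in fair division. Amer. Math. Monthly **106**, 930–942 (1999)
16. Adiprasito, K., Bárány, I., Mustafa, N.H., Terpai, T.: Theorems of Carathéodory, Helly, and Tverberg without dimension. Discrete Comput. Geom. **64**, 233–258 (2020)
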